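# ADAPTIVE SUBSTITUTIONS FIND NEARLY MINIMAL BLOCK QUOTIENTS AT A POLYLOGARITHMIC COST IN ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Knowing which identities a model can exchange one pair at a time does not reveal which identities it can forget together. We study the resulting selection problem. Given queries to a bounded response on coalitions of $n$ identities, find a block quotient with few states and small error. Let $K_\varepsilon$ be the smallest state count at error $\varepsilon$. For every such response and every exchangeable query distribution, we give a randomized algorithm that returns a block quotient with at most $K_\varepsilon^{1+\delta}$ states and error $(\log n/\delta)^{O(1)}\varepsilon$. Its running time is polynomial in $n$, $1/\varepsilon$ and $1/\delta$, even when $K_\varepsilon$ is exponential. The known guarantee from singleton substitutions loses a factor of order $n$. The algorithm rests on a composition theorem: at a polylogarithmic cost in error, one partition contains every feasible partition up to a small fraction of exceptional identities. These guarantees are informative when $\varepsilon$ is at most an inverse polylogarithm of $n$. Under the Small Set Expansion Hypothesis, we show that selection at a fixed tolerance is NP-hard even with large slack in both criteria. Unconditionally, nonadaptive algorithms need $\exp(\Omega(n^{1/10}))$ queries to match our guarantee.

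## 1 INTRODUCTION

An abstraction of a model's behavior is useful when it discards many distinctions and changes few predictions. For distinctions between input identities, Anonymous (2027) makes this precise through *block quotients*. A partition groups the identities, and the quotient remembers only how many members of each block are present. That work proves that merges which are harmless separately can be harmful together. It also certifies a proposed partition through a sum $J$ of pairwise substitution discrepancies. The problem of finding a small faithful quotient remains. The certificate can overstate the error by a factor of order $n$, and the minimum reported for ten identities comes from enumerating all partitions.

Pairwise measurements are a poor guide to this search. A component of the response with squared norm $\varepsilon$ can contribute order $n\varepsilon$ to $J$, and so conceal a much larger component that is spread thinly over many identities. One would like to remove the first component before measuring the second. Which component should be removed, however, depends on the partition being sought.

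We resolve this circularity by alternating the two operations. A *smoothed substitution* compares the effect of one exchange in two contexts that differ by random exchanges within the current blocks. It costs four queries. We use these measurements to split the blocks, double the amount of smoothing, and repeat. Because the partitions are nested, the smoothing operators commute. A single operator inequality then compares the whole sequence of splits with every accurate partition.

The paper establishes three results.

- **Composition.** For any exchangeable query distribution and any $\gamma\in(0,1)$, one efficiently computable partition has error $\widetilde O(\gamma^{-3}\log^3 n)\,\varepsilon$, and every partition of error at most $\varepsilon$ refines it after at most $\gamma n$ identities are deleted (Theorem A).
- **Selection.** In the same setting, a polynomial time algorithm finds a block quotient with at most $K_\varepsilon^{1+\delta}$ states and error $(\log n/\delta)^{O(1)}\varepsilon$ (Theorem B). It needs no margin between roles and no bound on interaction order. The exponent in our proof is $35$.
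- **Limits.** On some responses, any $\exp(o(n^{1/10}))$ nonadaptive queries fail to locate a small accurate quotient (Theorem C). At a fixed tolerance, selection is hard under the Small Set Expansion Hypothesis (Theorem D).

## 2 RELATED WORK

The definitions and the selection problem come from Anonymous (2027). Its sharp bounds $E\le J\le\kappa E$ imply that minimizing the state count subject to $J\le n\varepsilon/2$ gives at most $K_\varepsilon$ states and error at most $n\varepsilon/2$. It also recovers a partition when discrepancies within and across blocks are separated by a margin. Blais et al. (2015) test whether a Boolean function is exactly symmetric outside a few variables. Soleymani et al. (2026) discover an exact symmetry subgroup in time polynomial in its index, which is exponential already for two blocks of linear size. Bogdanov & Wang (2020) use pairwise estimates to partition variables for a different objective, additive separability. The closest tolerant result is that of Blais et al. (2019), who test juntas with constant factor slack in size and error by submodular minimization. The projections that forget individual variables commute. The projections that symmetrize overlapping blocks do not, and this is the obstacle addressed here. We know of no earlier polylogarithmic guarantee for selecting block quotients of arbitrary responses.

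Several ingredients are classical. The spectrum of random transpositions is due to Diaconis & Shahshahani (1981). The triangle inequality for exchanges is the three point case of the octopus inequality (Caputo et al., 2010), and commuting operators along subgroup chains underlie Okounkov & Vershik (1996). Our splitting rule is a form of ball growing (Awerbuch, 1985; Seymour, 1995), with a potential of the kind used for Ramsey partitions (Mendel & Naor, 2007; Abraham et al., 2018). Assigning identities in rounds resembles successive sampling for clustering (Mettu & Plaxton, 2004). The nonadaptive lower bound borrows hidden address variables from tolerant testing (Pallavoor et al., 2022; Nadimpalli & Patel, 2024) and polynomial extrapolation from approximate inclusion–exclusion (Linial & Nisan, 1990). The hardness reduction starts from a theorem of Manurangsi (2017).

## 3 BLOCK QUOTIENTS AND EXCHANGE OPERATORS

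### 3.1 QUERY PROTOCOL AND THE SELECTION PROBLEM

Let $N=[n]$ with $n\ge4$, and put $T=\lceil\log_2 n\rceil$. A response is a function $v:2^N\to[0,1]$. The query distribution $u$ on $2^N$ is *exchangeable*, meaning invariant under permutations of $N$. The uniform distribution is the main example. An algorithm may sample from $u$, evaluate $v$, and perform elementary operations on reals at unit cost.

Norms and inner products are taken in $L^2(u)$. A permutation acts orthogonally by $(gw)(S)=w(g^{-1}S)$. For a partition $\Pi$, let $G_\Pi$ be the group of permutations preserving each block, and let $P_\Pi$ be the average over this group. The error, state count and bit count are

$$E(\Pi)=\|v-P_\Pi v\|^2,\qquad K(\Pi)=\prod_{B\in\Pi}(|B|+1),\qquad c(\Pi)=\log_2K(\Pi).\tag{1}$$

The number of blocks satisfies $|\Pi|\le c(\Pi)$. A partition of a subset of $N$, including a matching, is completed by singletons. We call $\Pi$ *$\varepsilon$-feasible* if $E(\Pi)\le\varepsilon$, and write $K_\varepsilon$ for the least $K(\Pi)$ among such partitions.

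Three elementary facts are used throughout. Refining a partition cannot increase its error. Errors are subadditive for partitions of disjoint sets, because their projections commute. Finally, convexity and the triangle inequality give

$$E(\Pi)\le\max_{g\in G_\Pi}\|gv-v\|^2\le4E(\Pi).\tag{2}$$

### 3.2 EXCHANGE OPERATORS

Let $\Delta_{ij}=I-(ij)$, with $\Delta_{ii}=0$, and define

$$L_\Pi=\sum_{B\in\Pi}\frac1{|B|}\sum_{\substack{i<j\\ i,j\in B}}\Delta_{ij}.\tag{3}$$

Under uniform queries, $\langle v,L_\Pi v\rangle$ is the certificate $J(\Pi)$. We write $\preceq$ for the positive semidefinite order.

**Lemma 1** (Exchange operators)**.**

1. *For every $w$, the function $(i,j)\mapsto\langle w,\Delta_{ij}w\rangle^{1/2}$ is a pseudometric.*
2. *$L_\Pi$ commutes with every element of $G_\Pi$.*
3. *$\frac12(I-P_\Pi)\preceq L_\Pi\preceq nI$.*
4. *If each pair of a matching $M$ lies within a block of $\Pi$, then $\sum_{ij\in M}\Delta_{ij}\preceq4L_\Pi$.*

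Appendix A gives short proofs that apply to every exchangeable distribution.

## 4 FEASIBLE QUOTIENTS COMPOSE AFTER FEW DELETIONS

At zero error there is a unique coarsest feasible partition. At positive error, combining two feasible partitions can destroy the response. Our first theorem recovers a common coarsening by allowing each feasible partition a few exceptions.

**Theorem A (Approximate common coarsening).** *Let $u$ be exchangeable, let $\emptyset\ne U\subseteq N$, and let $\varepsilon,\gamma,\zeta\in(0,1)$. In time $\mathrm{poly}(n,1/\varepsilon,\log(1/\zeta))$ one can compute a partition $\Sigma$ of $U$ such that both of the following hold with probability at least $1-\zeta$.*

1. *Its error satisfies*
$$\boxed{E(\Sigma)\le O\big(\gamma^{-3}\,T^3\ln^2(T+1)\big)\,\varepsilon.}\tag{4}$$
2. *For every $\varepsilon$-feasible $\Pi$ there is a set $Z\subseteq U$ with $|Z|\le\gamma|U|$ such that, for each $A\in\Pi$, the set $(A\cap U)\setminus Z$ lies in one block of $\Sigma$.*

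The exceptional set depends on $\Pi$, but $\Sigma$ does not. There is no conflict with the failure of isolated merges to compose, since deleting one identity accommodates any isolated merge. A factor of order $\log n$ in (4) is necessary even for fixed $\gamma<1/2$ (Appendix E.1).

### 4.1 SMOOTHED SUBSTITUTIONS

The algorithm builds successively finer partitions $\Sigma_0=\{U\},\Sigma_1,\dots,\Sigma_T=\Sigma$. Write $L_t=L_{\Sigma_t}$ and $a_t=2^{t-T}$. Define the smoothing operators

$$F_0=I,\qquad F_t=F_{t-1}\big(I-2^{-T}L_t\big)^{2^t}.\tag{5}$$

The operator $I-2^{-T}L_t$ swaps a pair in block $B$ with probability $2^{-T}/|B|$ for each pair, and otherwise does nothing. Thus $F_t$ is the mean of a random permutation $g$ formed from $O(n)$ swaps.

For $i,j$ in one block of $\Sigma_t$, the operator $\Delta_{ij}$ commutes with $F_t$. Since $\Delta_{ij}^2=2\Delta_{ij}$, their *smoothed discrepancy* is

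$$d_t(i,j)^2:=\langle v,F_t\Delta_{ij}v\rangle=\tfrac12\,\mathbb E_{S,g}\big[(\Delta_{ij}v)(S)\,(\Delta_{ij}v)(g^{-1}S)\big].\tag{6}$$

One sample of the right side takes four queries. Lemma 1 with $w=F_t^{1/2}v$ shows that $d_t$ is a pseudometric on each block.

### 4.2 REFINEMENT ACROSS SCALES

Blocks are split by the following rule. It keeps diameters small while protecting most marked vertices from losing a neighbor.

**Lemma 2** (Splitting rule)**.** *Take a graph on at most $n$ vertices, a marked set $X$, and $\theta\in(0,1/2]$. In polynomial time one can find a partition $\mathcal P$ of the vertices and a set $X'\subseteq X$ such that:*

1. *vertices in one part are joined by a path of length at most $h=6\ln(T+1)/\theta$;*
2. *every vertex of $X'$ has all its neighbors in its own part;*
3. *$\sum_{C\in\mathcal P}|X'\cap C|^{1-\theta}\ge2^{-\theta}|X|^{1-\theta}$.*

Set

$$\theta=\frac{\gamma}{4T},\qquad\rho=\frac{32\varepsilon}{\gamma|U|},\qquad X_0=U.\tag{7}$$

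For $t=0,\dots,T-1$, treat each block $B$ of $\Sigma_t$ as follows.

1. Estimate every $a_td_t(i,j)^2$, for $i,j\in B$, to within $\rho$.
2. Join $i$ and $j$ when the estimate is at most $2\rho$.
3. Apply Lemma 2 to this graph with marked set $X_t\cap B$.

The resulting parts form $\Sigma_{t+1}$, and the retained marks form $X_{t+1}$.

Small diameters ensure that each smoothing step changes the response little, which gives (4). For the second conclusion, take a matching of pairs that $\Pi$ keeps together and $\Sigma$ separates. Let $M_t$ consist of the pairs separated at step $t$. The central estimate is

$$\boxed{\sum_{t<T}a_t\sum_{ij\in M_t}d_t(i,j)^2\le8E(\Pi).}\tag{8}$$

It holds although $P_\Pi$ need not commute with the smoothing. Each separated pair of marked identities contributes more than $\rho$, so few disjoint such pairs exist. Appendix B contains the complete argument.

## 5 SELECTING A NEARLY MINIMAL QUOTIENT

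### 5.1 A FIRST SELECTION RULE

Theorem A does not yet bound the state count, because the exceptional identities may all be singletons. Repeating it gives a first guarantee.

**Corollary 1.** *For exchangeable $u$, in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\zeta))$ one can find, with probability at least $1-\zeta$, a partition with error $O(T^4\ln^2(T+1))\,\varepsilon$ and at most $K_\varepsilon^{2(T+1)}$ states.*

*Proof.* Let $\Pi$ attain $K_\varepsilon$. Apply Theorem A with $\gamma=1/4$ to the set $U$ of unassigned identities. The blocks $B\in\Sigma$ with $|B\cap Z|\le|B|/2$ cover at least half of $U$. Each satisfies

$$1+|B|\le(1+|B\setminus Z|)^2\le\prod_{A\in\Pi:\ A\cap(B\setminus Z)\ne\emptyset}(1+|A|)^2,$$

and no $A$ occurs for two different blocks. Hence some subfamily of $\Sigma$ covers half of $U$ with at most $2c(\Pi)$ bits. Find the cheapest subfamily covering half of $U$ by dynamic programming over its total size. Keep it and repeat on the remainder. There are at most $T+1$ rounds, and their errors are subadditive. ∎

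### 5.2 REUSING EARLIER BLOCKS

This rule may create a new block for the same role in every round. Our main theorem removes almost all of that duplication.

**Theorem B (Nearly minimal block quotients).** *Let $u$ be exchangeable, let $v:2^N\to[0,1]$ be arbitrary, and let $\varepsilon,\delta,\zeta\in(0,1)$. In time $\mathrm{poly}(n,1/\varepsilon,1/\delta,\log(1/\zeta))$ one can compute a partition $\widehat\Pi$ such that, with probability at least $1-\zeta$,*

$$\boxed{K(\widehat\Pi)\le K_\varepsilon^{\,1+\delta},\qquad E(\widehat\Pi)\le O\big((T/\delta)^{35}\big)\,\varepsilon.}\tag{9}$$

Each output block begins as a *core*. A few core members later act as proxies, so that unassigned identities can be matched to them. The procedure does not need to know the optimal number of blocks. Put

$$\beta=\frac\delta{13},\qquad p=\frac\beta T,\qquad\tau=\frac{\beta^2}{100T^2},\qquad p_{l,j}=p\min\{1,\,2^{j-l}\tau^{-3}\}\quad(0\le j<l\le T).\tag{10}$$

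Rounds are numbered $j=T,T-1,\dots,0$. When a core is opened in round $l$, each member independently draws at most one ticket, receiving ticket $j<l$ with probability $p_{l,j}$. These probabilities sum to at most $\beta$.

In round $j$, let $R_j$ be the unassigned identities, starting from $R_T=N$. Let $Y_j$ be the holders of ticket $j$. Stop if $R_j$ is empty. Otherwise apply Theorem A to $R_j\cup Y_j$ with $\gamma=\tau^5$. For each resulting block $B$, take the first applicable action.

1. **Attach.** If $|B\cap R_j|\le|B\cap Y_j|$, match the members of $B\cap R_j$ to distinct members of $B\cap Y_j$. Assign each to its partner's output block.
2. **Open.** If $|B\cap R_j|\ge2^j$, make $B\cap R_j$ the core of a new output block.
3. **Wait.** Leave $B\cap R_j$ unassigned.

No identity waits in round $0$. We run this procedure $\lceil\log_2(2/\zeta)\rceil$ times and return the result with the fewest states. With the runs in parallel, the queries come in $O(\log^2n)$ adaptive batches.

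Each core member serves at most once, so all attachments together form one matching. This keeps errors from compounding across rounds.

**Lemma 3** (Attachment along a matching)**.** *Let $\Gamma$ partition $V\subseteq N$, and let $M$ match the members of $N\setminus V$ to distinct members of $V$. Let $\widehat\Pi$ add each such identity to its partner's block. Then $E(\widehat\Pi)\le100\,(E(\Gamma)+E(M))$.*

For the state count, consider a block of an optimal partition that has already contributed substantially to a core. Apart from a few exceptions, its proxies greatly outnumber its unassigned members. A new core can therefore open only when it consists almost entirely of optimal blocks that have not yet been used. Appendix C turns this into a charging argument.

## 6 LIMITS OF SELECTION

### 6.1 ONE COMMON SET OF MEASUREMENTS IS NOT ENOUGH

The finite query certificates of Anonymous (2027) collect all measurements before a partition is chosen. No polynomial size design of that kind can match Theorem B, whatever coalitions it queries and however it processes the answers.

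**Theorem C (Nonadaptive selection fails).** *Let $u$ be uniform and $n=(m+1)m^9$. There is a random response with the following properties as $m\to\infty$.*

1. *With probability $1-o(1)$, some partition has $E(\Pi)\le1/m$ and $K(\Pi)\le2^{3n/m}$.*
2. *If an algorithm makes at most $e^{m/4}$ nonadaptive queries and always returns a partition with $K(\widehat\Pi)\le2^{n/4}$, then*
$$\boxed{\mathbb E\,E(\widehat\Pi)\ge\tfrac1{128}-o(1).}\tag{11}$$

On the same responses, Theorem B with $\varepsilon=1/m$ finds $2^{o(n)}$ states and error $o(1)$ with high probability. Appendix D constructs the response from a dominant component on one hidden group and a small component that masks the group at short range.

### 6.2 A FIXED TOLERANCE IS CONDITIONALLY HARD

Since every partition has error at most $1/4$, the bound (9) is informative only when $\varepsilon$ decreases with $n$. Some restriction of this kind is necessary under the Small Set Expansion Hypothesis of Raghavendra & Steurer (2010).

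**Theorem D (Hardness at fixed tolerance).** *Let $u$ be uniform and assume the Small Set Expansion Hypothesis. Fix constants $\varepsilon\in(0,1/64)$ and $\alpha\ge1$. Given a circuit for a response $v:2^N\to\{0,1\}$ and a number $b$, it is NP-hard to distinguish these cases:*

1. *some partition has $E(\Pi)\le\varepsilon$ and $c(\Pi)\le b$;*
2. *every partition with $E(\Pi)\le1/64$ has $c(\Pi)>\alpha b$.*

Under this hypothesis, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the error factor in Theorem B cannot be made constant. This remains true if any fixed power of $K_\varepsilon$ is allowed. The reduction is in Appendix E.2.

## 7 DISCUSSION AND CONCLUSION

Although safe merges cannot simply be accumulated, a nearly minimal block quotient can be found efficiently at a polylogarithmic cost in error. Every measurement used concerns one pair of identities. The additional information comes from correlating that pair's effect across contexts chosen according to the current partition. Theorem C shows that this dependence on earlier answers is essential.

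The results are asymptotic, and we report no experiments. The exponent in Theorem B is large and has not been optimized. The best factor in Theorem A, for fixed $\gamma<1/2$, lies between order $\log n$ and order $\log^3n\,(\log\log n)^2$. Our comparison class consists of block quotients under exchangeable queries. We do not address the discovery of unknown bindings for coordinated renaming, or query distributions that are not exchangeable.

## REFERENCES

Ittai Abraham, Shiri Chechik, Michael Elkin, Arnold Filtser, and Ofer Neiman. Ramsey spanning trees and their applications. In *SODA*, 2018.

Anonymous. Local substitutions do not compose. Submission to ICLR, 2027.

Baruch Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4), 1985.

Eric Blais, Clément L. Canonne, Talya Eden, Amit Levi, and Dana Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. *ACM Transactions on Computation Theory*, 11(4), 2019.

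Eric Blais, Amit Weinstein, and Yuichi Yoshida. Partially symmetric functions are efficiently isomorphism testable. *SIAM Journal on Computing*, 44(2), 2015.

Andrej Bogdanov and Baoxiang Wang. Learning and testing variable partitions. arXiv:2003.12990, 2020.

Pietro Caputo, Thomas M. Liggett, and Thomas Richthammer. Proof of Aldous' spectral gap conjecture. *Journal of the American Mathematical Society*, 23(3), 2010.

Persi Diaconis and Mehrdad Shahshahani. Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57, 1981.

Nathan Linial and Noam Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

Pasin Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

Manor Mendel and Assaf Naor. Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society*, 9(2), 2007.

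Ramgopal R. Mettu and C. Greg Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 56, 2004.

Shivam Nadimpalli and Shyamal Patel. Optimal non-adaptive tolerant junta testing via local estimators. arXiv:2404.13502, 2024.

Andrei Okounkov and Anatoly Vershik. A new approach to representation theory of symmetric groups. *Selecta Mathematica*, 2(4), 1996.

Ramesh Krishnan S. Pallavoor, Sofya Raskhodnikova, and Erik Waingarten. Approximating the distance to monotonicity of Boolean functions. *Random Structures & Algorithms*, 60(2), 2022.

Prasad Raghavendra and David Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

Paul D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2), 1995.

Ashkan Soleymani, Behrooz Tahmasebi, Patrick Jaillet, and Stefanie Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.

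# A EXCHANGE OPERATORS AND THE SPLITTING RULE

## A.1 Proof of Lemma 1

**Part 1.** Fix three identities. Decompose $L^2(u)$ orthogonally into irreducible representations of their symmetric group. On a trivial or sign component, the three quantities $\langle w,\Delta_{ij}w\rangle^{1/2}$ are equal. Every other component is isometric to the plane $\{x\in\mathbb R^3:x_1+x_2+x_3=0\}$, where the quantities are $|x_i-x_j|$. The triangle inequality holds on each component, and Minkowski's inequality gives it for their sum.

**Part 2.** Conjugation by an element of $G_\Pi$ permutes the transpositions within each block.

**Part 3.** The upper bound follows from $0\preceq\Delta_{ij}\preceq2I$. For the lower bound, label one block $1,\dots,b$. Let $P_m$ be the average over $\mathrm{Sym}([m])$, and put $Q_m=\frac1m\sum_{j<m}\Delta_{jm}$. The coset decomposition gives $P_m=P_{m-1}(I-Q_m)$. Since $Q_m\succeq0$ commutes with the projection $P_{m-1}$,

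$$I-P_b=\sum_{m=2}^bP_{m-1}Q_m\preceq\sum_{m=2}^bQ_m.$$

Averaging over all labelings of the block yields

$$I-P_b\preceq(b-1)\binom b2^{-1}\sum_{i<j}\Delta_{ij}=\frac2b\sum_{i<j}\Delta_{ij}.$$

Projections for different blocks commute, so summing gives $I-P_\Pi\preceq2L_\Pi$.

**Part 4.** Part 1 implies $\Delta_{ij}\preceq2(\Delta_{il}+\Delta_{jl})$ for every $l$. Average over $l$ in the block $B$ containing $i,j$, and sum over the matched pairs in $B$. Each identity is matched at most once, so the total is at most $\frac2{|B|}\sum_{i,l\in B}\Delta_{il}$. Summing over blocks gives $4L_\Pi$. ∎

## A.2 Proof of Lemma 2

Maintain a remaining graph and a set $W$ of undecided marks, initially $X$. While $W$ is nonempty, choose a vertex of $W$, and let $V_r$ be its ball of radius $r$ in the remaining graph. Take the least $m\ge0$ with

$$|V_{2m+2}\cap W|\le(2|X|)^\theta\,|V_{2m}\cap W|^{1-\theta}.\tag{12}$$

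Make $V_{2m+1}$ a part and delete it from the graph. Add $V_{2m}\cap W$ to $X'$, and remove $V_{2m+2}$ from $W$. When $W$ is empty, make all remaining vertices singletons.

To bound $m$, put $y_r=\log_2(2|X|/|V_{2r}\cap W|)$, which lies in $[1,T+1]$. Failure of (12) at $r$ means $y_{r+1}<(1-\theta)y_r$. Hence $m\le\ln(T+1)/\theta$. Two vertices of the part are joined by a path of length at most $4m+2\le h$.

Every undecided mark stays in the remaining graph together with all its original neighbors. Indeed, an undecided mark in or adjacent to $V_{2m+1}$ belongs to $V_{2m+2}$ and is removed from $W$. It follows that each retained mark has all its neighbors in $V_{2m+1}$.

Finally, the sets $V_{2m+2}\cap W$ partition $X$. Summing (12) gives $|X|\le(2|X|)^\theta\sum_C|X'\cap C|^{1-\theta}$. ∎

# B PROOF OF THE COMMON COARSENING THEOREM

We first control the estimates and the smoothing operators. We then bound the error of $\Sigma$ and construct the exceptional sets.

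## B.1 Estimates and commutation

The statistic in (6) is bounded by $1/2$ in absolute value, and $\rho/a_t\ge\varepsilon/n$. Use $O(n^2\varepsilon^{-2}\log(n/\zeta)+1)$ fresh samples for each pair at each step. Apply Hoeffding's inequality conditionally on the preceding steps. A union bound shows that all estimates have the required accuracy with probability at least $1-\zeta$. The rest of the proof is deterministic on this event. Within a block of $\Sigma_t$,

$$ij\text{ is an edge}\implies a_td_t(i,j)^2\le3\rho,\qquad ij\text{ is not an edge}\implies a_td_t(i,j)^2>\rho.\tag{13}$$

If $s\le t$, then $G_{\Sigma_t}\subseteq G_{\Sigma_s}$. By Lemma 1, the operators $L_0,\dots,L_T$ therefore commute, and $F_t$ commutes with $G_{\Sigma_t}$. Also $0\preceq2^{-T}L_t\preceq I$, so $0\preceq F_t\preceq I$.

For $x\in[0,1]$ and an integer $m\ge1$, we have $mx(1-x)^m\le1-(1-x)^m\le mx$. Simultaneous diagonalization with $m=2^t$ gives

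$$a_tF_tL_t\preceq F_{t-1}-F_t\preceq a_tF_{t-1}L_t\qquad(1\le t\le T).\tag{14}$$

## B.2 The error of the final partition

If $i,j$ share a block of $\Sigma_{t+1}$, then Lemma 2, (13) and the triangle inequality give $a_td_t(i,j)^2\le3h^2\rho$. Since $a_{t+1}=2a_t$, the upper bound in (14) yields

$$\langle v,(F_t-F_{t+1})v\rangle\le2a_t\sum_{B\in\Sigma_{t+1}}\frac1{|B|}\sum_{\substack{i<j\\ i,j\in B}}d_t(i,j)^2\le3h^2\rho|U|=\frac{96h^2\varepsilon}\gamma.$$

Summing over $t$ bounds $\langle v,(I-F_T)v\rangle$ by $96Th^2\varepsilon/\gamma$. Moreover $F_T\preceq e^{-L_T}$, so Lemma 1 gives

$$I-F_T\succeq(1-e^{-1/2})(I-P_\Sigma)\succeq\tfrac13(I-P_\Sigma).$$

Thus $E(\Sigma)\le288Th^2\varepsilon/\gamma$. Substituting $h=24T\ln(T+1)/\gamma$ proves (4).

## B.3 The matching inequality

Let $\Pi$ be any partition. Let $M$ be a matching in $U$ whose pairs are together in $\Pi$ and apart in $\Sigma$. Let $M_t$ contain the pairs that are together in $\Sigma_t$ and apart in $\Sigma_{t+1}$. Define

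$$H=\sum_{t<T}a_tF_t\sum_{ij\in M_t}\Delta_{ij}.$$

The left side of (8) is $\langle v,Hv\rangle$. In term $t$, each $\Delta_{ij}$ commutes with $F_t$, so $H$ is self-adjoint and positive semidefinite. Conjugate part 4 of Lemma 1 by $F_t^{1/2}$, and use $a_0L_0\preceq I$ and the lower bound in (14). This gives

$$H\preceq4\sum_{t<T}a_tF_tL_t\preceq4\Big(I+\sum_{t=1}^{T-1}(F_{t-1}-F_t)\Big)\preceq8I.$$

Every pair of $M$ lies in a block of $\Pi$, so $\Delta_{ij}P_\Pi=0$. Hence $HP_\Pi=0$, and by self-adjointness $P_\Pi H=0$. Therefore

$$\langle v,Hv\rangle=\langle v-P_\Pi v,\ H(v-P_\Pi v)\rangle\le8E(\Pi),$$

which is (8).

## B.4 The exceptional set

By Lemma 2, the potential $\sum_{B\in\Sigma_t}|X_t\cap B|^{1-\theta}$ retains at least a fraction $2^{-\theta}$ of its value at each step. Since $|U|\le2^T$,

$$|X_T|\ge\sum_{B\in\Sigma}|X_T\cap B|^{1-\theta}\ge2^{-\theta T}|U|^{1-\theta}\ge2^{-\gamma/2}|U|\ge(1-\gamma/2)|U|.$$

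Let $\Pi$ be $\varepsilon$-feasible. Call a pair in $X_T$ *broken* if it is together in $\Pi$ and apart in $\Sigma$. Take a maximal matching $M$ of broken pairs. A member of $X_T$ is never separated from a neighbor, so each pair of $M_t$ was a nonedge at step $t$. By (8) and (13), $|M|\le8\varepsilon/\rho=\gamma|U|/4$.

Let $Z$ consist of $U\setminus X_T$ and the endpoints of $M$. Then $|Z|\le\gamma|U|$, and maximality shows that no broken pair avoids $Z$. This proves Theorem A. ∎

# C PROOF OF THE SELECTION THEOREM

Choose the confidence parameters so that all calls to Theorem A, over all runs, succeed together with probability at least $1-\zeta/10$. We show that every run then has small error, and that each run has a small state count with probability at least $1/2$.

## C.1 Attachments and the error bound

*Proof of Lemma 3.* Write $X=N\setminus V$. For $X'\subseteq X$, let $m_{X'}\in G_M$ swap each member of $X'$ with its partner. Fix $g\in G_{\widehat\Pi}$ and put

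$$X'=\{x\in X:gx\in V\},\qquad V'=\{y\in V:gy\in X\}.$$

These sets have equal size within every block of $\widehat\Pi$. Choose $\sigma\in G_\Gamma$ carrying the partners of $X'$ onto $V'$. The involution $f=\sigma m_{X'}\sigma^{-1}$ exchanges $X'$ with $V'$, so $gf$ preserves both $X$ and $V$.

The restriction of $gf$ to $V$ is some $\sigma_1\in G_\Gamma$. Conjugating its restriction to $X$ by $m_X$ gives some $\sigma_2\in G_\Gamma$. Hence

$$g=\sigma_1\,m_X\sigma_2m_X\,\sigma m_{X'}\sigma^{-1}.$$

The function $g\mapsto\|gv-v\|$ is subadditive under products. By (2), $\|gv-v\|\le8\sqrt{E(\Gamma)}+6\sqrt{E(M)}$. The Cauchy–Schwarz inequality and (2) finish the proof. ∎

In one run, let $\Gamma$ consist of the cores and $M$ of the attachment pairs. The cores opened in a given round refine that round's partition, and so do its attachment pairs. Cores from different rounds are disjoint. Attachment pairs from different rounds are also disjoint, because each core member has at most one ticket. Subadditivity and (4) give

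$$E(\Gamma),\ E(M)\le(T+1)\cdot O\big(\tau^{-15}T^3\ln^2(T+1)\big)\,\varepsilon.$$

Since $\tau^{-15}=O((T/\delta)^{30})$, Lemma 3 proves the error bound in (9).

## C.2 Tickets and progress

Fix $\Pi$ attaining $K_\varepsilon$, and let $k=|\Pi|$. Call its blocks *roles*. After each successful call, fix an exceptional set $Z_j$ for $\Pi$ before any new tickets are drawn.

Condition on the history just before the tickets of round $l$ are drawn. For each $j<l$ and each role $A$, consider the following statements.

- **(T1)** If $|R_l|\le4k2^l$, then at most $8kp\tau^{-3}2^j$ members of the round $l$ cores receive ticket $j$.
- **(T2)** If the round $l$ cores contain $m$ members of $A$ and $mp_{l,j}\ge p/\tau$, then at least $mp_{l,j}/2$ of them receive ticket $j$.

The threshold in (T1) is at least twice the mean, and $p/\tau=100T/\beta\ge1300T$. By the Chernoff bounds, each statement fails with probability at most $e^{-100T}$. There are at most $(n+1)T^2$ statements, so all hold with probability at least $0.99$. Assume this, and assume that all calls succeed.

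We claim that in every round

$$|R_j|\le4k2^j,\qquad|Z_j|\le\tau^2k2^j.\tag{15}$$

The first bound holds for $j=T$. Suppose it holds in all rounds $l\ge j$. By (T1),

$$|R_j\cup Y_j|\le(4+8\beta\tau^{-3})\,k2^j\le\tau^{-3}k2^j.$$

Multiplying by $\gamma=\tau^5$ gives the bound on $Z_j$. The identities of $R_j\setminus Z_j$ occupy at most $k$ blocks of the round's partition, and each block leaves fewer than $2^j$ identities waiting. Thus $|R_{j-1}|\le k2^j+|Z_j|\le4k2^{j-1}$, completing the induction.

## C.3 Represented roles have enough proxies

Fix a round $j$ and abbreviate $s=2^j$, $R=R_j$, $Y=Y_j$ and $Z=Z_j$. For a role $A$, put $x_A=|(A\cap R)\setminus Z|$. In this round, call $A$

- *clean* if $x_A\ge\tau s$ and $|A\cap Z|\le\tau x_A$;
- *large* if $x_A>s/\tau$.

A member of $R$ is *noise* if it lies in $Z$ or in a role that is not clean. By (15), there are at most $4\tau k$ large roles, and the number of noise identities is at most

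$$|Z|+k\tau s+|Z|/\tau\le3\tau ks.\tag{16}$$

A role becomes *represented* in the first round in which it is clean and $(A\cap R)\setminus Z$ is placed in a new core. We call it *fresh* for that core. Each role is fresh for at most one core.

**Claim.** *If $A$ became represented in a round $l>j$, and is clean and not large in round $j$, then*

$$|(A\cap Y)\setminus Z|\ge x_A/\beta.\tag{17}$$

*Proof.* Let $m$ count the members of $A$ in the round $l$ cores. Cleanness in round $l$ gives $m\ge\tau2^l$. All members of $A$ left unassigned after that round lie in $Z_l$, so it also gives $x_A\le\tau m$. Using $x_A\le s/\tau$,

$$mp_{l,j}\ge p\min\{m,\ s\tau^{-2}\}\ge px_A/\tau.$$

Here $x_A$ is a positive integer, so (T2) applies. It gives $|A\cap Y|\ge px_A/(2\tau)=50Tx_A/\beta$. At most $\tau x_A$ of these proxies lie in $Z$. ∎

## C.4 Charging the cores

Call a new core $C$ *irregular* if more than $\beta|C|$ of its members are noise, or if it contains a member of $A\setminus Z$ for a large role $A$. Otherwise call it *regular*.

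Every new core has at least $s$ members. By (16), one round opens at most $3\tau k/\beta+4\tau k\le4\tau k/\beta$ irregular cores. Any output block costs at most $T+1$ bits. The output blocks with irregular cores therefore cost at most

$$4\tau k(T+1)^2/\beta\le\beta k\tag{18}$$

bits in total.

Now let $C=B\cap R$ be regular. Each of its members that is not noise belongs to a role $A$ that is clean and not large. For such a role, Theorem A places both $(A\cap R)\setminus Z$ and $(A\cap Y)\setminus Z$ inside $B$. By (17), previously represented roles supply at most $\beta|B\cap Y|$ of these members. This is less than $\beta|C|$, because the attach rule did not apply. Fresh roles thus supply at least $(1-2\beta)|C|$ members, and

$$1+|C|\le\frac1{1-2\beta}\prod_{A\text{ fresh for }C}(1+|A|).$$

In particular, there are at most $k$ regular cores. Since $\beta\le1/13$,

$$\sum_{C\text{ regular}}\log_2(1+|C|)\le c(\Pi)+4\beta k.\tag{19}$$

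It remains to count attachments. If $C$ has $b_C$ ticket holders, its output block has at most $|C|+b_C$ members. This adds at most $2b_C/|C|$ bits.

Return to the unconditioned run. Sum $2b_C/|C|$ over the first $k$ regular cores, or over all of them if there are fewer, counting only cores opened before any call fails. Whether a core is counted is decided before its tickets are drawn. Its conditional mean contribution is at most $2\beta$. By Markov's inequality, the sum is at most $8\beta k$ with probability at least $3/4$.

Combining this with (18) and (19), one run satisfies

$$c(\widehat\Pi)\le c(\Pi)+13\beta k=c(\Pi)+\delta k\le(1+\delta)\,c(\Pi)$$

with probability at least $1-0.1-0.01-0.25>1/2$. The probability that every run misses this bound is at most $\zeta/2$. Together with Appendix C.1, this proves Theorem B. ∎

# D PROOF OF THE NONADAPTIVE LOWER BOUND

Put $k=m^9$ and $D=m^2$. Split $N$ uniformly at random into an address set $A$ and groups $B_1,\dots,B_m$, all of size $k$. Let $V=N\setminus A$. For a signed measure $\mu$ on subsets of $V$, write

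$$\widehat\mu(z)=\sum_{W\subseteq V}\mu(W)(-1)^{|W\cap z|}.$$

## D.1 Masking one group at short range

Let $\lambda_b$ be uniform on the singletons of $B_b$. Then $\widehat\lambda_b(z)=1-2|z\cap B_b|/k$.

Let $\pi_p$ include each element of $V$ independently with probability $p$. For $0<p\le1/2$, define the signed measure

$$\nu_{b,p}(W)=\pi_p(W)\,\frac{|W\cap B_b|-pk}{kp(1-p)}.$$

The Cauchy–Schwarz inequality gives $\|\nu_{b,p}\|_1\le(kp(1-p))^{-1/2}$. The measure has total mass zero. For nonempty $z$, independence gives

$$\widehat\nu_{b,p}(z)=-\frac{2|z\cap B_b|}k(1-2p)^{|z|-1}.$$

Set $p_0=1/(8D^2)$. Markov's inequality for polynomials states that $\|f'\|_{[0,1/2]}\le4D^2\|f\|_{[0,1/2]}$ when $\deg f\le D$, where the norms are suprema. It follows that

$$\|f\|_{[0,1/2]}\le\|f\|_{[p_0,1/2]}+\tfrac12\|f\|_{[0,1/2]},\qquad\text{so}\qquad|f(0)|\le2\|f\|_{[p_0,1/2]}.$$

By the Hahn–Banach and Riesz theorems, some signed measure $\omega$ on $[p_0,1/2]$ has total variation at most $2$ and satisfies $\int f\,d\omega=f(0)$ for all these polynomials. Put $\sigma_b=\int\nu_{b,p}\,d\omega(p)$. Then

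$$\|\sigma_b\|_1\le8D/\sqrt k,\qquad\widehat\sigma_b(z)=\widehat\lambda_b(z)-1\quad(|z|\le D).$$

Finally, define

$$\xi_b=\sum_{b'=1}^m|\sigma_{b'}|-\sigma_b,\qquad\mu_b=\lambda_b+\xi_b.$$

The measure $\xi_b$ is nonnegative and has mass at most $8mD/\sqrt k=8m^{-3/2}$. For $|z|\le D$, the value $\widehat\mu_b(z)$ does not depend on $b$.

## D.2 The response and its small quotient

Choose $b$ uniformly. With independent standard Gaussians $g_{a,W}$ and $g'_{a,W}$, set

$$\phi(S)=\sum_{W\subseteq V}\Big(\sqrt{\lambda_b(W)}\,g_{S\cap A,W}+\sqrt{\xi_b(W)}\,g'_{S\cap A,W}\Big)(-1)^{|S\cap W|},\qquad v=\frac{1+\sin\phi}2.$$

Given the groups and $b$, the fields at different addresses $S\cap A$ are independent. At a common address, $\phi(S)$ and $\phi(S')$ have covariance $\widehat\mu_b(S\triangle S')$.

Let $\Pi$ keep the members of $A\cup B_b$ as singletons and merge everything else. For large $m$, we have $c(\Pi)\le2k+\log_2(n+1)\le3n/m$. Dropping the $\xi_b$ terms gives a $G_\Pi$-invariant response. Since sine is $1$-Lipschitz, $\mathbb E\,E(\Pi)\le2m^{-3/2}$. Markov's inequality proves part 1.

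## D.3 Nonadaptive answers do not reveal the group

Fix the algorithm's random choices, and hence its queries. Two coalitions at Hamming distance greater than $D$ have the same address with probability at most $(1-\frac1{m+1})^D\le e^{-(m-1)}$. There are at most $e^{m/2}$ pairs of queries. With probability $1-o(1)$, any two queries sharing an address are therefore within distance $D$.

Condition on a choice of $A,B_1,\dots,B_m$ with this property. The queried Gaussian values have the same covariance matrix for every $b$. Thus $b$ is uniform and independent of $\widehat\Pi$.

The partition $\widehat\Pi$ has at most $n/4$ blocks. A maximal matching of $V$ within these blocks covers at least $|V|-n/4\ge|V|/2$ identities. Choose it as a function of $\widehat\Pi$ and $V$, and let $\iota\in G_{\widehat\Pi}$ swap all its pairs. For a fresh uniform coalition $S$, put

$$f=|(S\triangle\iota S)\cap B_b|/k\in[0,1].$$

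Each matched identity lies in $S\triangle\iota S$ with probability $1/2$, so $\mathbb Ef\ge1/4$.

The common address of $S$ and $\iota S$ is unqueried except with probability $e^{m/4}2^{-k}$. In that case, condition on $b$, $S$ and the answers. Then $X=\phi(S)$ and $Y=\phi(\iota S)$ are centered jointly Gaussian variables with equal variances, and $\mathrm{Var}(X-Y)\ge4f$. Their sum and difference are independent. Hence

$$\mathbb E(\sin X-\sin Y)^2=4\,\mathbb E\cos^2\tfrac{X+Y}2\ \mathbb E\sin^2\tfrac{X-Y}2\ge1-e^{-2f}\ge f/2.$$

By (2),

$$\mathbb E\,E(\widehat\Pi)\ge\tfrac14\,\mathbb E\|\iota v-v\|^2\ge\tfrac1{32}\,\mathbb Ef-o(1)\ge\tfrac1{128}-o(1).$$

This proves Theorem C. ∎

# E ADDRESSED PARITIES AND HARDNESS

Both constructions in this appendix use uniform queries and the following responses. Split $N$ into an address set $A$ and a set $V$. Let the address $S\cap A$ select a set $W\subseteq V$, and put $v(S)=\frac12(1+(-1)^{|S\cap W|})$. Let $\psi(\Pi)$ be the probability that $W$ separates two members of $V$ lying in one block of $\Pi$.

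Suppose the address identities are singletons. At each address, the projection of the parity has squared norm equal to the reciprocal of the size of the orbit of $W$. This is $1$ if no block is split, and at most $1/2$ otherwise. Thus

$$\psi(\Pi)/8\le E(\Pi)\le\psi(\Pi)/4.\tag{20}$$

The lower bound holds for every partition, because isolating the address identities is a refinement.

## E.1 A logarithmic loss in Theorem A is necessary

Let $d$ be a power of two and $U=V=\{0,1\}^d$. Use $\log_2d$ address identities to select $l\in[d]$, and put $W=\{i\in V:i_l=1\}$. By (20), each of the $d$ perfect matchings along a coordinate direction is feasible at $\varepsilon=1/(4d)$.

If $\Sigma$ satisfies part 2 of Theorem A with $\gamma<1/2$, it keeps at least one pair of each matching together. Then $\psi(\Sigma)=1$, and $E(\Sigma)\ge1/8=d\varepsilon/2$.

## E.2 Proof of Theorem D

We use Lemma 9 of Manurangsi (2017). Assume the Small Set Expansion Hypothesis and fix $\xi>0$. For a bipartite graph with sides of equal size, it is NP-hard to distinguish the following cases.

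- **Yes:** some complete bipartite subgraph contains a $1/2-\xi$ fraction of each side.
- **No:** no complete bipartite subgraph contains a $\xi$ fraction of each side.

**Amplification.** Choose $r$ with $(2/3)^r\le\varepsilon$. Put $\lambda=3^{-r}$ and $\xi=\lambda/(2r)$. Form a bipartite graph on $r$-tuples, with sides $\mathcal L,\mathcal R$ of size $\ell$. Two tuples are adjacent when they are nonadjacent in the original graph in every coordinate.

In the yes case, the $r$th power of the biclique's left side is a set $\mathcal L_0$ of density at least $\lambda$. Its neighborhood has density at most $(2/3)^r\le\varepsilon$.

In the no case, any two sets of density greater than $r\xi=\lambda/2$ on opposite sides span an edge. This follows by induction on $r$, the case $r=1$ being the hypothesis. For a set of density greater than $r\xi$, more than a $\xi$ fraction of first coordinates have fibers of density greater than $(r-1)\xi$. Choose two such first coordinates, one from each side, that are originally nonadjacent. Then apply the induction hypothesis to their fibers.

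**The response.** Choose a constant $m$ with $(1-\lambda/2)^m>2\alpha(1-\lambda)^m$. Let $V=\mathcal L^m$ and $b=2((1-\lambda)\ell)^m$. For a word $a\in V$ and $y\in\mathcal R$, let $a|_y$ replace every letter not adjacent to $y$ by a blank. Encode these masked words injectively as binary vectors of length $O(\log\ell)$.

The address selects $y\in\mathcal R$ and an independent uniform binary vector $w$. To select $y$, map $\lceil\log_2\ell\rceil$ bits onto $\mathcal R$ so that each value has one or two preimages. Each $y$ then has probability between $1/(2\ell)$ and $2/\ell$. Put

$$W=\{a\in V:\langle w,a|_y\rangle=1\bmod2\}.$$

A circuit for this response can be built in polynomial time.

Say that $\Pi$ *violates* $y$ if two words in one block have different masks under $y$. For a violated $y$, the set $W$ splits a block with probability at least $1/2$ over $w$. For any other $y$, it never does. If $f$ is the fraction of violated vertices, (20) gives $E(\Pi)\ge f/32$. It also gives $E(\Pi)\le f/2$ when the address identities are singletons.

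**Yes case.** Merge words that agree after all letters in $\mathcal L_0$ are blanked, and isolate the address identities. Only neighbors of $\mathcal L_0$ are violated, so $E(\Pi)\le\varepsilon$. Words with no such letter give at most $((1-\lambda)\ell)^m$ singletons. The other words form at most $m\ell^{m-1}$ blocks, each costing $O(\log\ell)$ bits, and the address costs $O(\log\ell)$ bits. Hence $c(\Pi)\le b$ for all sufficiently large $\ell$. Smaller instances can be solved directly.

**No case.** Suppose $E(\Pi)\le1/64$. Then at least half of $\mathcal R$ is not violated. All but at most a $\lambda/2$ fraction of the letters therefore have a neighbor that is not violated. Two distinct words over those letters have different masks under such a neighbor, so they lie in different blocks. Consequently

$$c(\Pi)\ge|\Pi|\ge((1-\lambda/2)\ell)^m>\alpha b.$$

This proves Theorem D. ∎
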